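\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Minimum Backbone and the Price of Connectivity\\ in Regular Random Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A backbone is the subgraph induced by a connected dominating set. For random $K$-regular graphs of sufficiently large fixed degree $K$, we prove that the relative size of a minimum backbone exceeds the zero of an explicit entropy function by $\exp(-\Theta(\ln^2 K))$. This determines it to all orders in $1/K$, and shows that connectivity enlarges a minimum dominating set by the factor $1+(1+o(1))/K$. The proof rests on a second-moment theorem that needs no local description of the constraint: the induced subgraph may follow any symmetric distribution whose edges are sufficiently spread. The theorem also locates, with the same accuracy, the smallest dominating sets that are independent, acyclic or planar. Finally, we show that the five-state model of Habibulla and Zhou has the correct ground-state energy density, but that for large $K$ its annealed entropy is still positive at sizes where no dominating set exists.
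\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The cavity method predicts the optimal values of many combinatorial problems on sparse random graphs~\cite{MM}. For some problems with local constraints the predictions have been proved at large degree, notably for maximum independent sets~\cite{DSS}. Less is known when the chosen vertices must induce a subgraph with a global property, such as being connected. The usual rigorous tool is the second moment method. It asks for the probability that two overlapping sets are both solutions, and for a global property this probability is not a product of local factors.

The connected dominating set problem is a basic example. A vertex set $\Gamma$ of a graph $G$ is dominating if every other vertex has a neighbor in it. If the induced subgraph $G[\Gamma]$ is also connected, it is called a backbone. We write $\gamma$ and $\gamma_c$ for the minimum sizes of dominating and of connected dominating sets. Habibulla and Zhou~\cite{HZ} replaced connectivity by local rules and used a replica-symmetric calculation to estimate $\gamma_c/N$ for random $K$-regular graphs on $N$ vertices. They expected their estimate to be only a lower bound. By comparison with the estimate of $\gamma/N$ in Ref.~\cite{ZHZ}, they observed that connectivity matters less as $K$ grows. They also suggested that other global constraints could be treated in a similar way.

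Rigorous results are much coarser. Alon and Wormald~\cite{AW} gave a first-moment proof that $\gamma/N\geq(1-o(1))\ln K/K$. Improving on Ref.~\cite{CWY}, Alon~\cite{Alon} proved that $\gamma_c/N\leq(\ln(K+1)+4)/(K+1)$ for every connected graph of minimum degree $K$. Dragani\'c and Krivelevich~\cite{DK} found an asymptotically optimal number of disjoint backbones. For small degrees there are algorithmic upper bounds~\cite{DM,AB}. These results fix the leading term $\ln K/K$, but they do not resolve the difference $\gamma_c-\gamma$. In the worst case, at minimum degree $K$, this difference has order $N\ln\ln K/K$~\cite{Alon,LZ}. For ordinary domination, sharp second-moment results are available in Erd\H{o}s--R\'enyi graphs whose degree grows as a sufficiently large power of $N$~\cite{GLS,BWZ}.

Here we determine $\gamma_c/N$, for every sufficiently large fixed $K$, with an error smaller than any power of $1/K$ (Theorem~\ref{thm:main}). The answer is the zero of an explicit entropy function, and we prove that this zero is a strict lower bound. It follows that $\gamma_c-\gamma=(1+o(1))N\ln K/K^2$. The main step is a general existence theorem (Theorem~\ref{thm:general}). It says that the first moment has this accuracy for any constraint on $G[\Gamma]$, provided the constrained subgraph is not too likely to contain any prescribed set of edges. We verify the condition for connectivity and for all constraints preserved by taking subgraphs and adding isolated vertices (Theorem~\ref{thm:classes}).

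The reason for this generality is that two typical solutions share only a sparse forest. We fix their two induced subgraphs and treat the shared trees as a dilute gas on each of them. The free energy of this gas is then computed without knowing the global structure of either subgraph. Several ingredients come from earlier work. Combining a weak second-moment bound with concentration is due to Frieze~\cite{Frieze}. Our condition is a form of the spread condition used for thresholds~\cite{FKNP}. We count connected graphs through the giant component, as in Ref.~\cite{CMS}, and we use the cluster expansion of Koteck\'y and Preiss~\cite{KP}.

\section{The minimum backbone problem}

We work in the pairing model. Each of the $N$ vertices has $K$ ports, $KN$ is even, and $G$ is a uniformly random perfect matching of the ports. For fixed $K$ the resulting multigraph is simple with probability bounded away from zero, and it is then a uniformly random $K$-regular graph. Hence every statement that holds with high probability (whp) as $N\to\infty$ passes to the regular random graph. For $K\geq3$, whp $G$ is connected and has $o(N)$ cycles of each fixed length~\cite{Wormald}.

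A \emph{port graph} on a vertex set is a partial matching $H$ of its ports, and $|H|$ is its number of edges. Loops and double edges count as cycles. We regard $G[\Gamma]$ as a port graph.

We will use the following elementary fact. If a dominating set of a connected graph induces more than one component, then two components are at distance at most three. So a dominating set with $i$ components can be made connected by adding at most $2(i-1)$ vertices.

Throughout the paper,
\begin{equation}
L=\ln K,\qquad \Delta=L^3,\qquad m=|\Gamma|,\qquad \rho=m/N,\qquad x=K\rho .
\end{equation}
The relevant sizes lie in the \emph{window}
\begin{equation}
|x-L+2\ln L|\leq1,\qquad\text{that is,}\qquad \frac{L^2}{eK}\leq e^{-x}\leq\frac{eL^2}{K}.
\label{eq:window}
\end{equation}

We always take $K$ large, and then $N$ large in terms of $K$. The symbol $o(N)$ refers to $N\to\infty$ at fixed $K$, while $o_K(1)$ tends to zero as $K\to\infty$. Constants in $O(\cdot)$ are absolute, and $\Ot(\cdot)$ also hides a fixed power of $L$. A quantity is \emph{negligible} if its absolute value is at most $e^{-cL^2}N$ for some $c>0$ independent of $K$ and $N$. We write $a\lesssim b$ if $a\leq e^{\eta}b$ with $\eta$ negligible. In particular, $\lesssim$ absorbs factors $e^{o(N)}$.

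We write $\mathsf H$ for the binary entropy and $\mathsf D(\cdot\|\cdot)$ for the binary relative entropy. We also put
\begin{equation}
I(a|b)=a\ln(a/b)-a+b,\qquad\text{so that}\qquad (a-b)^2\leq2(a+b)I(a|b).
\label{eq:rate}
\end{equation}

\section{The entropy of backbones}
\label{sec:entropy}

Fix a set $\Gamma$ with $\rho$ in the window, and a port graph $H$ on $\Gamma$ with $\ell=km/2$ edges. Put $h=Km-2\ell$ and $r=K(N-m)-h$. As in Ref.~\cite{AW}, the probability that $G[\Gamma]=H$ and that $\Gamma$ dominates is
\begin{equation}
P_\ell=\frac{W_h\,h!\,(r-1)!!}{(KN-1)!!},\qquad W_h=[z^h]\bigl((1+z)^K-1\bigr)^{N-m}.
\label{eq:P}
\end{equation}
Given $G[\Gamma]=H$, the probability of domination is $Q_\ell=W_h/\binom{K(N-m)}{h}$, which is non-increasing in $\ell$. The ratio $P_\ell/Q_\ell$ is divided by $r+2$ when $\ell$ grows by one. Therefore
\begin{equation}
P_{\ell+1}\leq\frac{P_\ell}{(1-2\rho)KN}.
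\label{eq:ratio}
\end{equation}

The frequencies of the four kinds of directed edges are
\begin{equation}
q_{11}=\frac{\rho k}{K},\qquad q_{01}=q_{10}=\rho-q_{11}=\frac{h}{KN},\qquad q_{00}=1-2\rho+q_{11}=\frac{r}{KN}.
\end{equation}
For $k\leq\Delta$ define $\bar\pi$, $\pi$ and $\zeta$ in $(0,1)$ by
\begin{equation}
\bar\pi=\frac{q_{01}}{1-\rho}=\frac{\pi}{1-\zeta},\qquad \zeta=(1-\pi)^K .
\end{equation}
Then $\pi$ and $\bar\pi$ equal $\rho(1+\Ot(1/K))$, and $\zeta=e^{-x}(1+\Ot(1/K))$.

The \emph{pattern} $\xi_v\in\{0,1\}^K$ of a vertex $v\notin\Gamma$ records which of its ports lead into $\Gamma$. Let $\mu$ be the law of $K$ independent Bernoulli$(\pi)$ bits conditioned on not all being zero. Under independent copies of $\mu$, the $W_h$ admissible families of patterns are equally likely. The mean number of ones is exactly $h$, so by the local limit theorem their total probability is at least $1/N$. This gives
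\begin{equation}
\frac{\ln Q_\ell}{N-m}=\lambda(\bar\pi)+\frac{o(N)}{N},\qquad
\lambda(\bar\pi):=\ln(1-\zeta)+K\,\mathsf D(\bar\pi\|\pi)=-e^{-x}+\Ot(K^{-2}).
\label{eq:lambda}
\end{equation}
There are $\mathcal M(m,\ell)=\binom{Km}{2\ell}(2\ell-1)!!$ port graphs with $\ell$ edges. By Stirling's formula, the expected number of dominating sets with parameters $(\rho,k)$ has exponential rate
\begin{equation}
s_D(\rho,k)=\mathsf H(\rho)-\frac K2\sum_{a,b\in\{0,1\}}q_{ab}\ln\frac{q_{ab}}{\rho_a\rho_b}+(1-\rho)\lambda(\bar\pi),
\label{eq:sD}
\end{equation}
where $\rho_1=\rho$ and $\rho_0=1-\rho$.

We now impose connectivity. For $2<k<K$ define $\sigma,p\in(0,1)$ by
\begin{equation}
k=\frac{K(1-\sigma)(1+\sigma^{K-1})}{1-\sigma^K},\qquad p=\frac{1-\sigma}{1-\sigma^{K-1}}.
\label{eq:sigma}
\end{equation}
The first expression decreases from $K$ to $2$ as $\sigma$ goes from $0$ to $1$, so $\sigma$ is unique. Put
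\begin{align}
\chi(k)&=\ln(1-\sigma^K)+K\,\mathsf D(k/K\,\|\,p)-\frac k2\ln(1-\sigma^{2K-2}),\label{eq:chi}\\
s_C(\rho,k)&=s_D(\rho,k)+\rho\chi(k).
\end{align}

\begin{lemma}
\label{lem:connected}
Let $\mathcal C(m,\ell)$ be the number of connected port graphs with $m$ vertices and $\ell$ edges, and let $|k-x|\leq1$. Then
\begin{equation}
\mathcal C(m,\ell)\leq\mathcal M(m,\ell)\,e^{m\chi(k)+o(N)}.
\label{eq:conn}
\end{equation}
After changing $m$ and $\ell$ by suitable amounts $o(N)$, equality holds, and a uniformly random connected port graph $H$ with these parameters satisfies
\begin{equation}
\PP(J\subseteq H)\leq N^3\Bigl(\frac{1+o_K(1)}{KN}\Bigr)^{|J|}\quad\text{for every port graph }J.
\label{eq:connspread}
\end{equation}
\end{lemma}

\begin{proof}
Let $G_0$ be a uniformly random port graph with $n=m/(1-\sigma^K)$ vertices and $E=Knp/2$ edges, both numbers rounded. Up to rounding, $n-m=n\sigma^K$ and $E-\ell=E\sigma^{2K-2}$. The expected number of components of $G_0$ with $m$ vertices and $\ell$ edges is $\mathcal C(m,\ell)/\mathcal M(m,\ell)$ times
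\[
\binom nm\frac{\mathcal M(m,\ell)\,\mathcal M(n-m,E-\ell)}{\mathcal M(n,E)}.
\]
Up to $o(N)$, the logarithm of this factor is
\[
n\mathsf H(m/n)-Km\,\mathsf D(k/K\|p)-K(n-m)\,\mathsf D(p\sigma^{K-2}\|p)-E\,\mathsf H(\ell/E)=-m\chi(k).
\]
The expected number is at most $n$, which proves Eq.~(\ref{eq:conn}).

Given its degrees, which are asymptotically Binomial$(K,p)$, the graph $G_0$ is a configuration model. We have $\sigma=1-p+p\sigma^{K-1}$ with $\sigma<1$. The giant component theorem~\cite{MR,JL} therefore gives whp a component with $(1-\sigma^K)n+o(n)$ vertices and $(1-\sigma^{2K-2})E+o(n)$ edges. So some pair within $o(N)$ of $(m,\ell)$ occurs with probability at least $N^{-3}$. Rename it $(m,\ell)$. For this pair Eq.~(\ref{eq:conn}) is an equality.

Given that this pair occurs, the giant component has a uniform vertex set and is a uniform connected port graph on it. If $J$ touches $i\leq2|J|$ vertices, it follows that
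\[
\PP(J\subseteq H)\leq N^3\,\frac{(n)_i}{(m)_i}\,\PP(J\subseteq G_0)
\leq N^3\binom nm^{i/m}\Bigl(\frac{2E}{(Kn-2E)^2}\Bigr)^{|J|},
\]
where $(n)_i$ is the falling factorial. Since $n=(1+o_K(1))m$ and $p=(1+o_K(1))\rho$, this is Eq.~(\ref{eq:connspread}).
\end{proof}

The two entropy densities are
\begin{equation}
s_D(\rho)=\max_{|k-x|\leq1}s_D(\rho,k),\qquad s_C(\rho)=\max_{|k-x|\leq1}s_C(\rho,k).
\label{eq:s}
\end{equation}

\begin{lemma}
\label{lem:first}
Let $K$ be large and let $\rho$ be in the window. The expected number of dominating sets of size $m$ is $e^{Ns_D(\rho)+o(N)}$. The expected number of connected ones is at most $e^{Ns_C(\rho)+o(N)}$. Both functions in Eq.~(\ref{eq:s}) equal
\begin{equation}
\mathsf H(\rho)-e^{-x}+\Ot(K^{-2}),
\label{eq:rough}
\end{equation}
and both increase with slope $(1+o_K(1))Ke^{-x}$. They have unique zeros $\rho_D$ and $\rho_C$ in the window, and
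\begin{equation}
\rho_C=\frac{L-2\ln L+o_K(1)}{K},\qquad \rho_C-\rho_D=(1+o_K(1))\frac{L}{K^2}.
\label{eq:zeros}
\end{equation}
\end{lemma}

\begin{proof}
For $|k-x|\leq1$, Eq.~(\ref{eq:sigma}) gives $K(1-\sigma)=k+o_K(1)$ and $k/K=p(1+O(e^{-k}))$. The last two terms of Eq.~(\ref{eq:chi}) are thus $O(ke^{-2k})$, and
\begin{equation}
\chi(k)=-(1+o_K(1))e^{-k}.
\label{eq:chiasym}
\end{equation}
At $k=x$ the sum in Eq.~(\ref{eq:sD}) vanishes, so both entropies have the form~(\ref{eq:rough}) there. For every $k$, that sum multiplied by $K/2$ is at least
\[
\frac\rho2 I(k|x)\geq\frac{\min\{1,(k-x)^2\}}{10K}.
\]
Also $Q_\ell\leq Q_0$ and $\mathcal C\leq\mathcal M$. By Eq.~(\ref{eq:lambda}), only $k=x+\Ot(K^{-1/2})$ can therefore compete with $k=x$. This proves the statements on expectations and Eq.~(\ref{eq:rough}). With Eq.~(\ref{eq:chiasym}) it also gives
\begin{equation}
s_D(\rho)-s_C(\rho)=(1+o_K(1))\rho e^{-x}.
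\label{eq:diff}
\end{equation}

Now differentiate in $\rho$ at fixed $k$, with $|k-x|\leq1$. The first two terms of Eq.~(\ref{eq:sD}) contribute $O(L)$ and $O(1)$, and $\rho\chi(k)$ contributes $o_K(1)$. The remaining term is dominant, because
\[
\lambda'(\bar\pi)=K\ln\frac{\bar\pi(1-\pi)}{\pi(1-\bar\pi)}=(1+o_K(1))Ke^{-x}\geq L^2/3 .
\]
The maximizers in Eq.~(\ref{eq:s}) are interior, so the maxima have the same slopes. Since $\mathsf H(\rho)=(1+o_K(1))L^2/K$, the expression~(\ref{eq:rough}) changes sign where $Ke^{-x}=(1+o_K(1))L^2$. Dividing Eq.~(\ref{eq:diff}) by the slope completes the proof.
\end{proof}

\section{Regular random ensembles}

\begin{theorem}
\label{thm:main}
There are absolute constants $c>0$ and $K_0$ such that, for every fixed $K\geq K_0$, the random $K$-regular graph satisfies whp
\begin{equation}
e^{-3\ln^2K}\;\leq\;\frac{\gamma_c}{N}-\rho_C\;\leq\;e^{-c\ln^2K}.
\label{eq:main}
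\end{equation}
The same bounds hold for $\gamma/N-\rho_D$. In particular, whp
\begin{equation}
\frac{\gamma_c-\gamma}{N}=(1+o_K(1))\frac{\ln K}{K^2},\qquad
\frac{\gamma_c}{\gamma}=1+\frac{1+o_K(1)}{K}.
\label{eq:price}
\end{equation}
\end{theorem}

The maximum number of leaves in a spanning tree is $N-\gamma_c$, so it is determined with the same accuracy.

The upper bound comes from the following general result. We call a distribution on port graphs \emph{symmetric} if it is invariant under permutations of the vertices and of the ports at each vertex.

\begin{theorem}
\label{thm:general}
For every $c>0$ there are $c'>0$ and $K_0$ such that the following holds for every fixed $K\geq K_0$. For each $N$, let $m/N$ lie in the window~(\ref{eq:window}), and let $\varpi$ be a symmetric distribution on port graphs with $m$ vertices. Suppose that, with $\eta=e^{-cL^2}N$,
\begin{align}
\varpi(\{H:J\subseteq H\})&\leq e^{\eta}\Bigl(\frac{5}{4KN}\Bigr)^{|J|}&&\text{for every }J,\label{eq:S1}\\
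\varpi(H)&\leq e^{\eta}\binom Nm P_{|H|}&&\text{for every }H.\label{eq:S2}
\end{align}
Then whp $G$ has a set $\Gamma$ of $m$ vertices that dominates all but at most $e^{-c'L^2}N$ vertices, and such that $G[\Gamma]$ differs in at most $e^{-c'L^2}N$ edges from a copy of a graph in the support of $\varpi$.
\end{theorem}

Equation~(\ref{eq:S1}) is the spread condition. For comparison, a given pair of ports is an edge of $G$ with probability $1/(KN-1)$. Equation~(\ref{eq:S2}) is the first-moment condition. When $\varpi$ is uniform on a family of graphs with $\ell$ edges, it says that the expected number of dominating sets inducing a member of the family is at least $e^{-\eta}$. The proof of Theorem~\ref{thm:general} is given in Appendices~\ref{app:second} and~\ref{app:small}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=\rho_C$ and a maximizing $k$ in Eq.~(\ref{eq:s}). Let $\varpi$ be the uniform distribution on connected port graphs supplied by Lemma~\ref{lem:connected}. Equation~(\ref{eq:connspread}) gives Eq.~(\ref{eq:S1}). Since $s_C(\rho_C,k)=0$, we have $\binom Nm\mathcal C(m,\ell)P_\ell=e^{o(N)}$, which gives Eq.~(\ref{eq:S2}).

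Theorem~\ref{thm:general} yields a set of size $\rho_CN+o(N)$ with a negligible number of components and of undominated vertices. Add the undominated vertices, and then join the components with at most two vertices each. This proves the upper bound in Eq.~(\ref{eq:main}). The upper bound for $\gamma$ follows from Lemma~\ref{lem:first} and Theorem~\ref{thm:classes} below, applied to the class of all graphs.

For the lower bound put $\delta=e^{-3L^2}$. Every superset of a connected dominating set is again one. If $\gamma_c\leq m_1:=\lfloor(\rho_C+\delta)N\rfloor$, the number of connected dominating sets of size $m_1+\lfloor\delta N\rfloor$ is therefore at least
\[
\binom{N-m_1}{\lfloor\delta N\rfloor}\geq\exp\bigl((3-o_K(1))L^2\delta N\bigr).
\]
By Lemma~\ref{lem:first}, their expected number is at most $\exp((2+o_K(1))L^2\delta N)$. Markov's inequality gives the lower bound, and the same argument applies to $\gamma$. Equation~(\ref{eq:price}) now follows from Eq.~(\ref{eq:zeros}).
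\end{proof}

\section{Other global constraints}

Let $\mathcal P$ be a nonempty class of graphs that is closed under isomorphism, taking subgraphs and adding isolated vertices. Examples are the edgeless graphs, forests, planar graphs and graphs of chromatic number at most a given value. A multigraph is said to belong to $\mathcal P$ if its underlying simple graph does.

Let $\gamma_{\mathcal P}$ be the minimum size of a dominating set with $G[\Gamma]\in\mathcal P$. Let $m_{\mathcal P}$ be the least $m$ for which the expected number of such sets of size $m$, in the pairing model, is at least $N^{-2}$.

\begin{theorem}
\label{thm:classes}
There are absolute constants $c>0$ and $K_0$ such that, for every such class $\mathcal P$ and every fixed $K\geq K_0$, the random $K$-regular graph satisfies whp
\begin{equation}
m_{\mathcal P}\leq\gamma_{\mathcal P}\leq m_{\mathcal P}+e^{-c\ln^2K}N .
\end{equation}
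If the graphs in $\mathcal P$ have bounded average degree, then whp $\gamma_{\mathcal P}-\gamma=(\ln2+o_K(1))N/K$.
\end{theorem}

\begin{proof}
The lower bound is a union bound over $m<m_{\mathcal P}$.

We next check that $m_{\mathcal P}/N$ lies in the window. The expected number of dominating sets increases with $m\leq N/2$, and it is exponentially small at the left end of the window. For bounded $k$, Eq.~(\ref{eq:sD}) gives
\begin{equation}
s_D(\rho,k)=(1+o_K(1))\frac{L^2}{2K}-e^{-x}.
\label{eq:sparse}
\end{equation}
This is positive at the right end of the window, because $1/2>1/e$. Since $\mathcal P$ contains the edgeless graphs, the case $k=0$ proves the claim.

Take $m=m_{\mathcal P}$, and let $\varpi(H)$ be proportional to $P_{|H|}$ on $\mathcal P$. Equation~(\ref{eq:S2}) holds by the definition of $m_{\mathcal P}$. The map $H\mapsto H\setminus J$ is injective on graphs containing $J$, and it preserves $\mathcal P$. Hence Eq.~(\ref{eq:ratio}) gives Eq.~(\ref{eq:S1}).

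Theorem~\ref{thm:general} provides a set $\Gamma$ and a graph $H\in\mathcal P$ close to $G[\Gamma]$. Remove from $\Gamma$ the ends of all edges of $G[\Gamma]$ that are not in $H$. The remaining set induces a member of $\mathcal P$ and leaves a negligible number of vertices undominated. Add a maximal independent set of these vertices. The added vertices are isolated in the new induced subgraph, so the upper bound follows.

Finally suppose that $\mathcal P$ has bounded average degree. The probability that $G$ has $m$ loops and repeated edges is superexponentially small in $N$, so only bounded $k$ affects $m_{\mathcal P}$ to the required order. Equation~(\ref{eq:sparse}) then gives $Km_{\mathcal P}/N=L-2\ln L+\ln2+o_K(1)$.
\end{proof}

Thus acyclicity or planarity costs order $N/K$ vertices, while connectivity costs only order $N\ln K/K^2$.

\section{The five-state spin glass model}

In the model of Ref.~\cite{HZ} the occupied vertices form a dominating set. Each occupied vertex points along an edge to an occupied neighbor that does not point back. In addition, each occupied vertex must be pointed to, or be the only occupied neighbor of some empty vertex. Let $E_0$ be the least number of occupied vertices in a valid configuration.

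\begin{proposition}
For every fixed $K\geq3$, the random $K$-regular graph satisfies whp $E_0=\gamma_c+o(N)$. For large $K$, put $\rho=\rho_D-\ln L/(2KL)$. In the pairing model the expected number of valid configurations with $\lfloor\rho N\rfloor$ occupied vertices grows exponentially in $N$, although whp there is no dominating set of this size.
\end{proposition}

\begin{proof}
Every component of the occupied set contains a cycle. Whp $G$ has only $o(N)$ disjoint cycles, so $\gamma_c\leq E_0+o(N)$.

Conversely, add a cycle of length $O(\ln N)$ to a minimum backbone. Orient this cycle, and let all other occupied vertices point towards it along a spanning forest. Then repeatedly vacate a vertex that violates the last rule. This preserves domination and all other pointers, so $E_0\leq\gamma_c+O(\ln N)$.

For the second statement, note that a dominating set with a directed Hamiltonian cycle on it is a valid configuration. On a given $m$-set there are $(m-1)!\,(K(K-1))^m$ such cycles of ports, and each is present with probability at least $(KN)^{-m}$. Given the cycle, $G[\Gamma]$ has mean degree at most $\Delta$ with probability at least $1/2$, by Markov's inequality. By Eqs.~(\ref{eq:lambda}) and~(\ref{eq:rough}), the exponential rate of the expected number is at least
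\[
s_D(\rho)+\rho(\ln x-1)-\Ot(K^{-2})=\Bigl(-\frac12+1+o_K(1)\Bigr)\frac{L\ln L}{K}>0 .
\]
On the other hand $s_D(\rho)<0$, so whp there is no dominating set of this size.
\end{proof}

The local rules therefore describe the correct optimization problem, but they count each backbone many times. At large degree this overcounting shifts the zero of the annealed entropy by much more than the price of connectivity. The function $s_C$ counts each backbone once.

\section{Conclusion}

For regular random graphs of large fixed degree, the zero-entropy formula gives the minimum backbone size to all orders in $1/K$, provided that each backbone is counted once. It is a strict lower bound, with a deficit of $\exp(-\Theta(\ln^2K))$. The existence proof uses connectivity only to verify the spread and first-moment conditions and to repair a negligible part of the solution, so it also applies to other global constraints.

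We have not determined the deficit exactly. By analogy with Ref.~\cite{DSS}, this should require one step of replica-symmetry breaking. The proof gives no practical value of $K_0$ and no efficient algorithm. It also does not cover Erd\H{o}s--R\'enyi graphs, where degree fluctuations enter the second moment.

\appendix

\section{The second moment}
\label{app:second}

The two appendices prove Theorem~\ref{thm:general}. The constant in the word ``negligible'' may now depend on the constant $c$ of that theorem.

\subsection{Reduction to a second-moment bound}

Let $B(H)$ be the set of edges of $H$ that meet a vertex of degree greater than $\Delta$. If there are $i$ such vertices, then $B(H)$ consists of at least $i\Delta/2$ out of at most $K^2im$ pairs of ports. Summing over all possible values $B$ of $B(H)$, we get
\begin{equation}
\sum_B\Bigl(\frac{3}{KN}\Bigr)^{|B|}\leq\sum_i\binom mi e^{-i\Delta/2}e^{3exi}\lesssim1 .
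\label{eq:B}
\end{equation}
By Eq.~(\ref{eq:S1}), it follows that $\varpi(|B(H)|\geq b)\lesssim2^{-b}$. So $|B(H)|$ is negligible with probability at least $1/2$. Condition on this event and replace $H$ by $H\setminus B(H)$. The new distribution still satisfies Eq.~(\ref{eq:S1}). By Eqs.~(\ref{eq:ratio}) and~(\ref{eq:B}) it also satisfies Eq.~(\ref{eq:S2}), with a larger negligible $\eta$.

For fixed $R$, Eq.~(\ref{eq:S1}) bounds the probability of $b$ disjoint cycles of length at most $R$ by $e^\eta C_{K,R}^b/b!$. This tends to zero when $b$ is any fixed positive multiple of $N$. The degrees are now bounded, so we may condition on having $o(N)$ cycles of each fixed length. Finally, condition on the most likely number $\ell$ of edges. All these steps preserve symmetry.

From now on, every graph in the support of $\varpi$ has $\ell$ edges, maximum degree at most $\Delta$, and $o(N)$ cycles of each fixed length, uniformly over the support. We use the notation of Sec.~\ref{sec:entropy} for this $\ell$. Define
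\begin{equation}
Z=\sum_{|\Gamma|=m}\frac{\varpi(G[\Gamma])\,\mathbf 1\{\Gamma\text{ dominates}\}}{\binom NmP_\ell}.
\end{equation}
Then $\EE Z=1$, and every summand is $\lesssim1$ by Eq.~(\ref{eq:S2}). We will prove
\begin{equation}
\EE Z^2\lesssim1 .
\label{eq:goal}
\end{equation}

This implies the theorem. Let $Y$ be the least number of edges of $G$ that must be replaced to obtain a pairing with $Z>0$. Switching two edges changes $Y$ by at most $2$. Theorem~2.19 of Ref.~\cite{Wormald} therefore gives
\[
\PP(|Y-\EE Y|\geq a)\leq2e^{-a^2/(4KN)}.
\]
Since $\PP(Y=0)\geq1/\EE Z^2$, Eq.~(\ref{eq:goal}) forces $\EE Y$ to be negligible. Hence $Y$ is negligible whp, as required.

We split $\EE Z^2$ according to the overlap $t=|\Gamma\cap\Gamma'|=\theta m$ of two sets. Write
\[
T=\Gamma\cap\Gamma',\qquad A=\Gamma\setminus\Gamma',\qquad A'=\Gamma'\setminus\Gamma,
\]
and let $O$ be the set of the other $n_O=N-2m+t$ vertices.

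\subsection{Large overlaps}

Let $\delta=1-\theta\leq0.3$. Each summand of $Z$ is $\lesssim1$. So it suffices to bound the expected number of dominating sets $\Gamma'$ with overlap $t$, given that $\Gamma$ dominates and $G[\Gamma]=H$. The case $\delta=0$ is trivial.

At the cost of a polynomial factor, the patterns outside $\Gamma$ are independent with law $\mu$. Given the patterns, the $1$-ports joined to $A$ form a uniform subset of at least $(K-\Delta)\delta m$ out of $h\leq Km$ ports. Independently, the $0$-ports of $O$ joined to $A'$ form, given their number, a uniform subset of at most $K\delta m$ out of at least $(1-3\rho)KN$ ports.

Domination of $O$ by $\Gamma'$ is decreasing in the first subset and increasing in the second. At a further polynomial cost, we may thus generate these subsets by independent marks with probabilities $a=(1-\Delta/K)\delta$ and $a'=\rho\delta/(1-3\rho)$. A vertex of $O$ is undominated if all its $1$-ports and none of its $0$-ports are marked. This has probability at least
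\[
(1-a')^K\,\zeta\,\bigl((1+\pi a)^K-1\bigr)=(1-o_K(1))\,e^{-x}(1-e^{-x\delta}).
\]
There are at most $\binom{m}{\delta m}\binom{N}{\delta m}$ choices of $\Gamma'$, and $Ne^{-x}\geq(1-o_K(1))mL/e$ in the window. Up to $o(N)$, the logarithm of the expected number is therefore at most
\begin{equation}
m\bigl[\delta\bigl(L+2\ln(1/\delta)\bigr)-0.36\,L\,(1-e^{-x\delta})\bigr].
\end{equation}
For $\delta\leq1/x$ this is at most $m\delta\,(2\ln(1/\delta)-L^2/5)\leq me^{-L^2/10}$. For $1/x\leq\delta\leq0.3$ it is negative, because concavity gives $1-e^{-x\delta}\geq(1-o_K(1))\delta/0.3$. So the overlaps $\theta\geq0.7$ contribute $\lesssim1$.

\subsection{The two-replica formula}

Draw $H$ and $H'$ independently from $\varpi$, and place them on the vertices of $G$ by independent uniform injections. Then $\EE Z^2$ is the expectation of $P_\ell^{-2}$ times the probability that both are induced and dominating.

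The two injections identify a set $T$ of vertices of $H$ with a set $T'$ of vertices of $H'$ through a bijection $\varphi$. By Stirling's formula, a given triple $(T,T',\varphi)$ has probability
\begin{equation}
\frac{(N-m)!^2}{n_O!\,N!}\lesssim N^{-t}(1-\rho)^{2(m-t)}e^{\rho^2N}.
\label{eq:place}
\end{equation}
The two graphs must \emph{agree}: they have the same edges inside $T$, and no other port is used by both. Let $j$ be the number of shared edges. By symmetry we may permute the ports of $H'$ independently and uniformly at each vertex. Averaging over these permutations, define
\begin{equation}
\kappa(T,T',\varphi)=N^{-t}(KN)^j\,\PP(\text{the two graphs agree}).
\end{equation}

Next choose the patterns $\xi$ outside $\Gamma$ and $\xi'$ outside $\Gamma'$. On $A$, the pattern $\xi'$ must be $1$ at the ports that $H$ joins to $T$, and $0$ at the ports that $H$ joins to $A$. Let $y$ be the number of remaining ports of $A$ with $\xi'=1$. This is the number of edges between $A$ and $A'$. Put
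\begin{equation}
w_H(T,y)=(1-\rho)^{|A|}\,q_{01}^{-u}\,q_{00}^{-\ell(A)}\;\PP(\xi'\text{ is as required on }A\text{ and has count }y).
\label{eq:w}
\end{equation}
Here the patterns are independent with law $\mu$, the number $u$ counts the edges of $H$ between $T$ and $A$, and $\ell(A)$ counts those inside $A$. Define $w_{H'}(T',y)$ in the same way.

Let $F$ and $F'$ be the numbers of ports of $T$ unused by $H$ and by $H'$. The numbers $n_{ab}$ of ports of $O$ with $(\xi,\xi')=(a,b)$ must be
\begin{equation}
\begin{aligned}
n_{11}&=F+F'-Kt+2j,& n_{10}&=h-F-y,\\
n_{00}&=K(N-2m)-2h+2Kt-2j+2y,\qquad & n_{01}&=h-F'-y .
\end{aligned}
\label{eq:nab}
\end{equation}
The values that correspond to independent replicas are
\begin{equation}
t^*=\rho^2N,\qquad j^*=\ell q_{11},\qquad F^*=F'^*=\rho h,\qquad y^*=hq_{01}.
\end{equation}
Substituting them gives $n_O^*=(1-\rho)^2N$ and $n_{ab}^*=KNq_{0a}q_{0b}$.

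Given all patterns, the pairing can be completed in $y!\,n_{11}!\,n_{10}!\,n_{01}!\,(n_{00}-1)!!$ ways. The number of edges in such a completion is $KN/2-2\ell+j$. Stirling's formula gives
\begin{multline}
\frac{(KN-1)!!\;y!\,n_{11}!\,n_{10}!\,n_{01}!\,(n_{00}-1)!!}{\bigl(h!\,(r-1)!!\bigr)^2}
\lesssim (KN)^je^{-j^*}q_{01}^{-u-u'}q_{00}^{-\ell(A)-\ell'(A')}\\
\times\exp\Bigl(I(y|y^*)+\sum_{a,b}I(n_{ab}|n_{ab}^*)-\tfrac12I(n_{00}|n_{00}^*)\Bigr),
\label{eq:stirling}
\end{multline}
where primes refer to $H'$. To collect the powers of $q_{01}$ and $q_{00}$ here, use $h=y+n_{10}+n_{11}+u'$ and $r/2=n_{01}+n_{00}/2+\ell'(A')$, and the same identities with the replicas exchanged. As in Sec.~\ref{sec:entropy}, each of the two factors $1/W_h$ in $P_\ell^{-2}$ is $\lesssim\prod_v\mu(\xi_v)$.

It remains to sum over the patterns on $O$. Put $f_{ab}=n_{ab}/(Kn_O)$ and $f^*_{ab}=n^*_{ab}/(Kn_O^*)$. Under $\mu\otimes\mu$, the pair of bits at each port has law $f^*$. Tilting each port by $f/f^*$, we see that the counts~(\ref{eq:nab}) have probability at most
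\begin{equation}
\exp\Bigl(K\,I(n_O|n_O^*)-\sum_{a,b}I(n_{ab}|n^*_{ab})\Bigr)\,\Phi(f)^{n_O},
\label{eq:chernoff}
\end{equation}
where
\begin{equation}
\Phi(f)=\EE\prod_{i=1}^K\frac{f_{\xi(i)\xi'(i)}}{f^*_{\xi(i)\xi'(i)}}
=\frac{\bigl(\sum_{a,b}\tilde f_{ab}\bigr)^K-(\tilde f_{00}+\tilde f_{01})^K-(\tilde f_{00}+\tilde f_{10})^K+\tilde f_{00}^K}{(1-\zeta)^2}.
\label{eq:Phi}
\end{equation}
In this formula $\tilde f_{ab}=d_ad_bf_{ab}$ and $d_a=1-\zeta(a-\bar\pi)/(1-\bar\pi)$.

Combining Eqs.~(\ref{eq:place})--(\ref{eq:chernoff}), we obtain the following bound, which holds term by term:
\begin{align}
\EE Z^2&\lesssim e^{t^*-j^*}\,\EE_{H,H'}\sum_{T,T',\varphi,y}\kappa(T,T',\varphi)\,w_H(T,y)\,w_{H'}(T',y)\,e^{I(y|y^*)+\Psi},\label{eq:master}\\
\Psi&=K\,I(n_O|n_O^*)-\tfrac12I(n_{00}|n^*_{00})+n_O\ln\Phi(f).\label{eq:Psi}
\end{align}

\subsection{Intermediate overlaps}

We estimate the factors of Eq.~(\ref{eq:master}) for $\theta\leq0.7$. For fixed $t$, the spread condition gives
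\begin{equation}
\EE\sum_{T,T',\varphi}\kappa
\leq\frac{(t^*)^t}{t!}\sum_J\varpi(J\subseteq H)^2(KN)^{|J|}
\lesssim\frac{(t^*)^t}{t!}\exp\Bigl(\frac{25Kt^2}{32N}\Bigr),
\label{eq:kappa}
\end{equation}
where $J$ runs over the port graphs on $t$ labelled vertices.

In Eq.~(\ref{eq:w}), drop the requirement that the patterns be nonzero. The numbers $(1-\rho)/(1-\zeta)$, $\pi/q_{01}$ and $(1-\pi)^2/q_{00}$ are all $1+\Ot(1/K)$. The binomial Chernoff bound then gives
\[
w_H(T,y)\leq\exp\bigl(\Ot(N/K^2)-I(y|y_1)\bigr),\qquad y_1=(h-F)\pi=y^*\bigl(1-\theta+\Ot(1/K)\bigr).
\]
The same holds for $H'$ with a number $y_2$ of the same form. With $\tilde y=y_1y_2/y^*$ we have
\begin{equation}
I(y|y^*)-I(y|y_1)-I(y|y_2)=\frac{(y^*-y_1)(y^*-y_2)}{y^*}-I(y|\tilde y).
\end{equation}
The fraction equals $Kt^2/N+\Ot(N/K^2)$.

Next, $n_O-n_O^*=t-t^*$, and Eq.~(\ref{eq:nab}) gives $n_{00}-n_{00}^*\geq2Kt-\Ot(N/K)$. So the first two terms of $\Psi$ add up to at most
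\[
\bigl(\tfrac12-1+o_K(1)\bigr)Kt^2/N+\Ot(N/K^2).
\]

For the last term of $\Psi$, both $f_{10}+f_{11}$ and $f_{01}+f_{11}$ equal $\bar\pi+O(y/(KN))+\Ot(K^{-2})$. Hence
\[
\Bigl(\sum_{a,b}\tilde f_{ab}\Bigr)^K=\exp\bigl(O(\zeta y/N)+\Ot(K^{-2})\bigr).
\]
This term bounds the numerator in Eq.~(\ref{eq:Phi}), so $n_O\ln\Phi\leq O(\zeta y+Lm)$ in all cases. If $y>L^2m$, then $I(y|\tilde y)\geq y$, while all other terms in the exponent add up to $O(\zeta y+Lm)$ at most. These $y$ therefore give an exponentially small contribution.

If $y\leq L^2m$, the two subtracted terms in Eq.~(\ref{eq:Phi}) are each $\zeta(1+\Ot(1/K))$. Also $f_{11}\leq t/n_O$ gives $\tilde f_{00}^K\leq2e^{-(2-\theta)x}$. Using $e^{\theta x}\leq1+2\theta e^{0.7x}$, we find
\[
n_O\ln\Phi\leq3Ne^{-(2-\theta)x}+\Ot(N/K^2)\leq t+\Ot(N/K^2).
\]
Altogether, the contribution of a pair $(t,y)$ with $y\leq L^2m$ is
\begin{equation}
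\lesssim\frac{(t^*)^t}{t!}\exp\Bigl[\Bigl(\frac{41}{32}+o_K(1)\Bigr)\theta xt+t+\Ot(N/K^2)-\min_{\tilde y}I(y|\tilde y)\Bigr],
\label{eq:crude}
\end{equation}
where $\tilde y$ ranges over $y^*((1-\theta)^2+\Ot(1/K))$.

For $K^{-1/2}\leq\theta\leq0.7$, the logarithm of this bound is at most
\[
t\Bigl[-L-\ln\theta+\frac{41}{32}\theta L+o_K(1)L\Bigr].
\]
This is negative. For $\theta\leq0.1$ use $-\ln\theta\leq L/2$, and for $\theta\geq0.1$ use $0.7\cdot41/32<0.9$.

For $\theta<K^{-1/2}$, the positive terms in the logarithm of Eq.~(\ref{eq:crude}) are $\Ot(NK^{-3/2})$. If also $|y-y^*|>K^{-1/5}y^*$, then $I(y|\tilde y)\geq NK^{-7/5}$, which is larger. Thus it remains only to treat the region
\begin{equation}
t<K^{-1/2}m,\qquad |y-y^*|\leq K^{-1/5}y^* .
\label{eq:near}
\end{equation}

\section{Small overlaps}
\label{app:small}

In the region~(\ref{eq:near}) we can no longer afford errors such as $\Ot(N/K^2)$. We fix $H$ and $H'$, and exhibit an exact cancellation in Eq.~(\ref{eq:master}). All estimates are uniform over the support of $\varpi$.

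\subsection{A reference process on trees}

We use $H'$ to define the random \emph{state} of a vertex with $K$ ports. With probability $1-\rho$ the vertex is \emph{outside} and has a pattern with law $\mu$. With probability $\rho$ it is \emph{inside}, and is identified with a uniform vertex of $H'$ through a uniform bijection of ports.

The state gives each port a label. At an outside vertex the label is $00$ or $01$, according to the pattern. At an inside vertex the label is $10$ if the port is unused in $H'$. Otherwise it is the name of the corresponding port of $H'$. These labels have probabilities $q_{00}$, $q_{01}$, $q_{01}$ and $1/(KN)$, respectively. Two labels \emph{fit} if both are $00$, if they are $01$ and $10$, or if they form an edge of $H'$. Labels that fit have equal probabilities.

On a port graph that is a forest, give each assignment of states the weight
\begin{equation}
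\prod_{\text{vertices}}\PP(\text{state})\prod_{\text{edges}}\frac{\mathbf 1\{\text{the two labels fit}\}}{\PP(\text{label})}.
\label{eq:process}
\end{equation}
Summing over the state of a leaf gives the factor $1$. So Eq.~(\ref{eq:process}) is a probability measure, and it is consistent under restriction to subtrees.

For an induced subtree $C$ of $H$, run this process on $C$. Let $\omega(C)$ be the probability that all vertices are inside and that all ports by which $H$ leaves $C$ have label $10$. Exploring from a root shows that
\begin{equation}
\omega(C)\leq\PP(\text{all vertices of }C\text{ are inside})\leq\rho\,(\Delta/K)^{|C|-1}.
\label{eq:omega}
\end{equation}

The following observation is the source of the cancellation. \emph{If $H$ is replaced by a forest, then $w_H(T,y)\prod_C\omega(C)$, with the product over the components of $H[T]$, is a probability distribution on pairs $(T,y)$.} Indeed, by Eqs.~(\ref{eq:w}) and~(\ref{eq:process}) it is the joint law of the set of inside vertices and the number of unused ports with label $01$.

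Call a tree \emph{small} if it has at most $L$ vertices. Its \emph{type} $\tau$ is its isomorphism class when each vertex is labelled by its degree in $H$. The number of types depends only on $K$. Let $M_\tau$ be the number of induced subtrees of type $\tau$, let $\omega_\tau$ be their common weight, and let $F_\tau$ be their number of unused ports. Put $\nu^*_\tau=M_\tau\omega_\tau$.

In the reference process a vertex is inside with probability $\rho$, and both ends of an edge are inside with probability $q_{11}$. At most $(e\Delta)^i$ connected sets of size $i$ contain a given vertex. By Eq.~(\ref{eq:omega}), the inside component of a given vertex is therefore small except with probability $e^{-(1-o_K(1))L^2}$. All but $o(N)$ vertices of $H$ have a tree as their $(L+2)$-neighborhood. Hence, up to negligible errors,
\begin{equation}
\sum_\tau|\tau|\nu_\tau^*=t^*,\qquad\sum_\tau(|\tau|-1)\nu^*_\tau=j^*,\qquad\sum_\tau F_\tau\nu_\tau^*=F^*,\qquad\sum_\tau\nu^*_\tau=t^*-j^* .
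\label{eq:sums}
\end{equation}
Exchanging $H$ and $H'$ defines $\omega'_{\tau'}$, $M'_{\tau'}$ and $\nu'^*_{\tau'}$, with the same properties.

\subsection{The gas of shared trees}

For $|g|\leq K^{-1/5}$ put $w^g(T)=\sum_yw_H(T,y)(1+g)^y$. Let $k_v$ be the degree of $v$ in $H$, and define
\[
b_v=\frac{(1-\rho)(1-\pi)^{k_v}(1+\pi g)^{K-k_v}}{1-\zeta},\qquad
\zeta_v=\Bigl(\frac{1-\pi}{1+\pi g}\Bigr)^{K-k_v}.
\]
Summing over the patterns in Eq.~(\ref{eq:w}) gives
\begin{align}
w^g(T)&=q_{00}^{-|H|}\prod_vb_v\;\prod_C\Lambda_g(C)\prod_{v\notin T\cup\partial T}(1-\zeta_v),\label{eq:wg}\\
\Lambda_g(C)&=q_{00}^{\ell(C)}\Bigl(\frac{\pi q_{00}}{(1-\pi)q_{01}}\Bigr)^{u(C)}\prod_{v\in C}b_v^{-1}.
\end{align}
Here $C$ runs over the components of $H[T]$, the set $\partial T$ consists of the neighbors of $T$, and $u(C)$ counts the edges leaving $C$. We have $\zeta_v=(1+o_K(1))\zeta$ and $\ln\Lambda_g(C)=\Ot(K^{-1/5})|C|$. Consequently,
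\begin{equation}
\text{adding a component $C$ to $T$ multiplies $w^g(T)$ by at most }\exp(K^{-1/6}|C|).
\label{eq:add}
\end{equation}

Give each small type a fugacity $z_\tau\geq0$. Put $z_C=z_\tau$ if $C$ has type $\tau$, and $z_C=1$ for larger trees. Define
\begin{equation}
\Xi(g,z)=\sum_{T:\,H[T]\text{ is a forest}}w^g(T)\prod_C\omega(C)z_C .
\end{equation}

\begin{lemma}
\label{lem:gas}
Uniformly for $|g|\leq K^{-1/5}$ and all $z_\tau\geq0$,
\begin{equation}
\ln\Xi(g,z)\leq y^*g+\sum_\tau\nu^*_\tau(z_\tau-1)+o_K(1)\Bigl[y^*g^2+\sum_\tau\nu^*_\tau I(z_\tau|1)\Bigr]+o(N).
\label{eq:gas}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Large fugacities.} Put $\bar z_\tau=\min(z_\tau,2)$. Expand $z_C=\bar z_C+(z_C-\bar z_C)$ and use Eq.~(\ref{eq:add}) to remove the components that take the second term. This gives
\[
\Xi(g,z)\leq\Xi(g,\bar z)\exp\Bigl((1+o_K(1))\sum_\tau\nu^*_\tau(z_\tau-\bar z_\tau)\Bigr).
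\]
Since $z_\tau-\bar z_\tau=O(I(z_\tau|1))$ and $I(\bar z_\tau|1)\leq I(z_\tau|1)$, we may assume that $0\leq z_\tau\leq2$.

\emph{Cluster expansion.} Expand the last product in Eq.~(\ref{eq:wg}). Then $\Xi=q_{00}^{-|H|}\prod_vb_v\cdot\Xi_0$, where $\Xi_0$ sums the product of activities over all families of pairwise compatible polymers. There are two kinds of polymers $X$. An induced subtree $C$ has activity $a_X=\omega(C)\Lambda_g(C)z_C$. A marked vertex $v$ has activity $a_X=-\zeta_v$, and for it we put $z_X=1$. Two trees are incompatible if they meet or are adjacent. A marked vertex is incompatible with itself and with the trees that contain it or are adjacent to it. We write $X\nsim Y$ for incompatibility.

We use the theorem of Koteck\'y and Preiss~\cite{KP} in the following form. Suppose that $\varepsilon\leq1$, and that complex activities satisfy $\sum_{Y\nsim X}|a_Y|e^{2|Y|}\leq\varepsilon|X|$ for every $X$. Then $\Xi_0\neq0$, and $\ln\Xi_0$ is a sum of terms $\phi(\mathcal X)$ over clusters, that is, sets of polymers connected under $\nsim$. Each term depends only on its cluster, and
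\begin{equation}
\sum_{\mathcal X\nsim X}|\phi(\mathcal X)|\,e^{\|\mathcal X\|}\leq\varepsilon|X|,
\label{eq:KP}
\end{equation}
where $\|\mathcal X\|$ is the total size of the polymers in $\mathcal X$.

Let $\bar a_X$ be $4e^{|X|/L}$ times the value of $|a_X|$ at $(g,z)=(0,1)$. Then $|a_X|\leq\bar a_X\leq K^{-0.9|X|}$ throughout our range, by Eq.~(\ref{eq:omega}). A polymer incompatible with $X$ contains one of at most $(\Delta+1)|X|$ vertices. So the condition holds with $\varepsilon=K^{-1/2}$ on the whole polydisc $|a_X|\leq2\bar a_X$.

Write $\partial_X=\partial/\partial a_X$. We have $\partial_X\ln\Xi_0=\exp(-\sum_{\mathcal X\nsim X}\phi(\mathcal X))$. Apply Cauchy's estimate to this function in directions whose coordinates have moduli $\bar a_Y$. For $|a_Y|\leq\bar a_Y$ we get
\begin{equation}
|\partial_X\ln\Xi_0|\leq e^{\varepsilon|X|},\qquad\sum_Y\bar a_Y\,|\partial_Y\partial_X\ln\Xi_0|\leq e^{\varepsilon|X|}-1 .
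\label{eq:derivs}
\end{equation}

\emph{Value and gradient.} The definition of $\Xi$ makes sense for any port graph of maximum degree at most $\Delta$ in place of $H$, with the same reference process. At $(g,z)=(0,1)$ consider three quantities: the change of $\ln\Xi$ when one edge is deleted, its derivative in the fugacity of one small tree $C$, and its derivative in $g$ when $g$ is varied at one vertex $v$ only.

On a forest these quantities equal $0$, $\omega(C)$ and $(K-k_v)q_{01}$, by the observation after Eq.~(\ref{eq:omega}). On any graph, Eq.~(\ref{eq:KP}) and the decay of the activities show that they are determined by the $R$-neighborhood of the edge, tree or vertex, up to an error that tends to zero as $R\to\infty$. So they are close to the forest values wherever that neighborhood is a tree. For fixed $R$ there are only $o(N)$ exceptions. Deleting the edges one at a time until $\Xi=1$, and summing the two kinds of derivatives, we conclude that at $(0,1)$
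\begin{equation}
\ln\Xi=o(N),\qquad\frac{\partial\ln\Xi}{\partial z_\tau}=\nu^*_\tau+o(N),\qquad\frac{\partial\ln\Xi}{\partial g}=y^*+o(N).
\label{eq:grad}
\end{equation}

\emph{Second derivative.} Move along the segment from $(0,1)$ to $(g,z)$, and put $g_X=x|X||g|$. The first derivative of $a_X$ along it is $O(\bar a_X(|z_X-1|+g_X))$. The second is $O(\bar a_Xg_X(|z_X-1|+g_X))$. By Eq.~(\ref{eq:derivs}) and the inequality $2ab\leq a^2+b^2$, the second derivative of $\ln\Xi_0$ is
\[
O\Bigl(\sum_X\bar a_Xe^{\varepsilon|X|}|X|\bigl[\varepsilon(z_X-1)^2+\varepsilon^{-1}g_X^2\bigr]\Bigr).
\]
For small trees $\bar a_X=O(\omega(X))$. Also $\sum_X\bar a_Xe^{\varepsilon|X|}|X|^3=\Ot(m/K)$ and $y^*=(1+o_K(1))xm$. So this second derivative is
\[
\Ot(K^{-1/2})\Bigl[\sum_\tau\nu^*_\tau(z_\tau-1)^2+y^*g^2\Bigr].
\]
The remaining part $\sum_v\ln b_v$ of $\ln\Xi$ is concave in $g$. Taylor's formula, with Eqs.~(\ref{eq:grad}) and~(\ref{eq:rate}), now gives Eq.~(\ref{eq:gas}).
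\end{proof}

\subsection{Summation}

Consider a term of Eq.~(\ref{eq:master}) in the region~(\ref{eq:near}). Let $U\subseteq T$ be the union of the components of $H[T]$ that are not small trees, and put $U'=\varphi(U)$. Let $\nu_\tau$ and $\nu'_{\tau'}$ count the small components by their types in $H$ and in $H'$. Put
\[
\mathcal I=\sum_\tau I(\nu_\tau|\nu^*_\tau),\qquad\mathcal I'=\sum_{\tau'}I(\nu'_{\tau'}|\nu'^*_{\tau'}).
\]
Types of weight zero do not occur in nonzero terms, and we discard them. There are only polynomially many values of $(\nu,\nu',y)$. The weight $\kappa$ is a product over components, so we can sum in four steps.

\emph{Step 1: the term $\Psi$.} Let
\[
V=L\sum_\tau|\nu_\tau-\nu^*_\tau|+L\sum_{\tau'}|\nu'_{\tau'}-\nu'^*_{\tau'}|+|U|+\eta_1,
\]
where the negligible number $\eta_1$ bounds the errors in Eq.~(\ref{eq:sums}). Then $|t-t^*|\leq V$, and each of $j$, $F$ and $F'$ is within $KV$ of its starred value. By Eq.~(\ref{eq:nab}),
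\[
\|f-f^*\|_\infty=O\Bigl(\frac VN+\frac{|y-y^*|}{KN}\Bigr)=\Ot(K^{-3/2}).
\]
The first form of Eq.~(\ref{eq:Phi}) shows that $\Phi(f^*)=1$, and that its derivative at $f^*$ in the direction $f-f^*$ vanishes. In the second form, each of the four terms has second derivative $O(K^2\zeta\|f-f^*\|_\infty^2)$ along the segment. For the first term this holds because $d_ad_b=1+O(\zeta)$ and the entries of $f-f^*$ sum to zero. For the others it holds because their bases are at most $1-\pi+O(1/K)$. Hence
\[
\Psi\leq\Ot(K)\,V^2/N+O(\zeta)\,(y-y^*)^2/N .
\]
By Eq.~(\ref{eq:rate}) and the Cauchy--Schwarz inequality, $V^2\leq\Ot(NK^{-3/2})(\mathcal I+\mathcal I'+|U|)+4\eta_1^2$. Therefore
\begin{equation}
e^\Psi\lesssim\exp\bigl(|U|+o_K(1)\,[\mathcal I+\mathcal I'+I(y|y^*)]\bigr).
\label{eq:step1}
\end{equation}

\emph{Step 2: matching the small trees.} For small induced subtrees $C$ of $H$ and $C'$ of $H'$, sum $\kappa(C,C',\varphi)$ over all bijections $\varphi$. The result $\kappa_{\tau\tau'}$ depends only on their types. Compare its definition with Eq.~(\ref{eq:process}). The sum $\sum_{\tau'}M'_{\tau'}\kappa_{\tau\tau'}$ is exactly the part of $\omega_\tau$ in which the states embed $C$ as an induced subtree of $H'$. The omitted part tends to zero as $N\to\infty$, because $H'$ has $o(N)$ short cycles.

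Put $\hat\nu_{\tau\tau'}=M_\tau M'_{\tau'}\kappa_{\tau\tau'}$. Its row sums thus lie between $\nu^*_\tau-o(N)$ and $\nu^*_\tau$, and the same holds for its column sums and $\nu'^*_{\tau'}$.

Fix the small components in $H$ and in $H'$. The total weight $\kappa$ of all ways to match them is
\begin{equation}
\sum_{(\nu_{\tau\tau'})}\;\prod_\tau\frac{\nu_\tau!}{M_\tau^{\nu_\tau}}\prod_{\tau'}\frac{\nu'_{\tau'}!}{(M'_{\tau'})^{\nu'_{\tau'}}}\prod_{\tau,\tau'}\frac{\hat\nu_{\tau\tau'}^{\nu_{\tau\tau'}}}{\nu_{\tau\tau'}!},
\label{eq:perm}
\end{equation}
where the sum runs over the polynomially many tables with margins $\nu$ and $\nu'$. Stirling's formula gives
\[
\frac{\nu_\tau!}{M_\tau^{\nu_\tau}}\leq e^{o(N)}\,\omega_\tau^{\nu_\tau}\,e^{I(\nu_\tau|\nu_\tau^*)-\nu^*_\tau},\qquad
\frac{\hat\nu_{\tau\tau'}^{\nu_{\tau\tau'}}}{\nu_{\tau\tau'}!}\leq e^{\hat\nu_{\tau\tau'}-I(\nu_{\tau\tau'}|\hat\nu_{\tau\tau'})}.
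\]
The log-sum inequality gives $\sum_{\tau,\tau'}I(\nu_{\tau\tau'}|\hat\nu_{\tau\tau'})\geq\max(\mathcal I,\mathcal I')-o(N)$. By the last identity of Eq.~(\ref{eq:sums}), the weight~(\ref{eq:perm}) is therefore
\begin{equation}
\lesssim e^{-(t^*-j^*)}\,e^{(\mathcal I+\mathcal I')/2}\prod_\tau\omega_\tau^{\nu_\tau}\prod_{\tau'}(\omega'_{\tau'})^{\nu'_{\tau'}}.
\label{eq:step2}
\end{equation}
The first factor cancels the prefactor of Eq.~(\ref{eq:master}).

\emph{Step 3: placing the small trees.} Fix $U$, $\nu$ and $y$. Take $1+g=y/y^*$ and $z_\tau=\nu_\tau/\nu^*_\tau$. Remove $U$ by Eq.~(\ref{eq:add}) and apply Lemma~\ref{lem:gas}. Summing over all $T$ with these data, we get
\begin{align}
\sum_Tw_H(T,y)\prod_\tau\omega_\tau^{\nu_\tau}
&\leq e^{|U|}(1+g)^{-y}\prod_\tau z_\tau^{-\nu_\tau}\;\Xi(g,z)\nonumber\\
&\lesssim\exp\bigl(|U|-(1-o_K(1))[\mathcal I+I(y|y^*)]\bigr).
\label{eq:step3}
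\end{align}
The same bound holds for $H'$.

Now insert Eqs.~(\ref{eq:step1}), (\ref{eq:step2}) and~(\ref{eq:step3}) into Eq.~(\ref{eq:master}). In the exponent, $\mathcal I$ and $\mathcal I'$ have coefficient $-1/2+o_K(1)$, and $I(y|y^*)$ has coefficient $-1+o_K(1)$. All three may be dropped. So the region~(\ref{eq:near}) contributes
\begin{equation}
\lesssim\EE_{H,H'}\sum_{U,U',\varphi}e^{3|U|}\,\kappa(U,U',\varphi),
\label{eq:exceptional}
\end{equation}
where $|U|<K^{-1/2}m$ and no component of $H[U]$ is a small tree.

\emph{Step 4: the remaining components.} As in Eq.~(\ref{eq:kappa}), the spread condition bounds Eq.~(\ref{eq:exceptional}) by
\[
\lesssim\sum_{i<K^{-1/2}m}\frac{(e^3t^*)^i}{i!}\sum_J\Bigl(\frac{2}{KN}\Bigr)^{|J|},
\]
where $J$ runs over the port graphs on $i$ labelled vertices with no small tree component. Each such $J$ has a spanning subgraph whose components are trees on more than $L$ vertices or unicyclic graphs on at most $L$ vertices. The sum over the other edges gives a factor at most $\exp(Ki^2/N)\leq e^i$.

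There are at most $i^{i-2}K^{2(i-1)}$ port trees on $i$ labelled vertices. A unicyclic graph has as many edges as vertices, so the small unicyclic graphs have a total weight bounded in terms of $K$ alone. By the exponential formula, the last display is at most
\[
\exp\Bigl(N\sum_{i>L}(2e^5\rho^2K)^i+o(N)\Bigr)\lesssim1,
\]
because $\rho^2K=\Ot(1/K)$. This proves Eq.~(\ref{eq:goal}) and completes the proof of Theorem~\ref{thm:general}.

\end{document}
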